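# Asymptotically Optimal Latency-Communication Trade-Off for Map-Shuffle-Reduce Systems with Stragglers and Black-Box Polynomial Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a map-shuffle-reduce system, redundant computation both protects against stragglers and creates multicasting opportunities. For polynomial maps, prior work concatenates a Lagrange code with a repetition code, so that the two redundancies multiply. This work shows that in an asymptotically optimal design they add. Each of $K$ servers evaluates $N$ polynomials of degree at most $d$, with $d\ge2$, as black boxes at $\mu m$ points. Any $q$ servers must recover, in equal shares, the values at $m$ data points of dimension at least $m$. Suppose that $\mu q\to\infty$, that $d=o(q)$, and that $d/(\mu q)$ and $\mu+q/K$ stay below a constant smaller than one. Then the minimum communication load is $N(1-\mu)/g$, with multicasting gain $g=\mu q-(1+o(1))(d-q/K)$. The converse covers nonlinear encoding of the data and nonlinear, multi-round shuffling. In the same model, the minimum latency is determined exactly whenever $1/\mu$ is an integer.

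## I. Introduction

Consider a cluster of $K$ servers that must evaluate $N$ polynomials of degree at most $d$ on each of the $m$ rows of a matrix $\mathbf A$. Every server stores $\mu m$ possibly coded rows, and the servers share a multicast link. Their computing times are random, so the result must be obtainable without the slowest of them.

Under *map-shuffle-reduce* [2], each server first evaluates the polynomials on its rows, obtaining Intermediate Values (IVs). The first $q$ servers to finish then exchange messages, and each of them produces its share of the output. A larger $q$ means a longer map phase and a shorter shuffling phase. This latency-communication trade-off was formulated for matrix multiplication by Li, Maddah-Ali and Avestimehr [3]. Its natural benchmark is the load $N(1-\mu)/(\mu q)$ that $q$ servers achieve when there are no stragglers and the *multicasting gain* $\mu q$ is an integer [2].

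The scheme of [3] concatenates a Maximum Distance Separable (MDS) code with a repetition code. Zhang and Simeone [1] observed that the repetitions also correct erasures, so that redundancy can be moved from the outer code to multicasting. This raises the question of how much multicasting gain must be given up in order to tolerate stragglers. The question is most pressing for nonlinear maps. Repetition alone requires $q>(1-\mu)K$ [4], while an outer Lagrange code [5], [6] divides the number of repetitions by about $d$.

This paper answers the question asymptotically for $d\ge2$. We assume that the polynomials are accessed only through the IVs, that the outputs are shared equally, and that the rows have length at least $m$. Let $\mu q\to\infty$ and $d=o(q)$, and let $d/(\mu q)$ and $\mu+q/K$ stay below a constant smaller than one. We prove that the optimal load is

$$L^*(q)=\frac{N(1-\mu)}{\mu q-(1+o(1))\,(d-q/K)}.\tag{1}$$

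The degree is thus subtracted from the multicasting gain. The scheme that attains (1) multicasts IVs of uncoded rows and keeps a Lagrange code as a rarely used backup. Most of the work lies in the converse, which combines Kneser's theorem for products of codes with a Brascamp–Lieb entropy inequality.

Section II gives the model and reviews earlier schemes. Section III presents an example, the main results, and then their proofs. Section IV concludes the paper.

**Notation:** We write $[P]=\{1,\dots,P\}$, $[a:b]=\{a,\dots,b\}$ and $x^+=\max\{x,0\}$. We set $\binom ab=0$ unless $0\le b\le a$. Entropies are measured in units of $T$ bits, and $\mathbb F=\mathbb F_{2^T}$. Throughout, $r=\mu q$ and $p=q/K$.

## II. System Model and Background

### A. System Model

Let $\mathbf A\in\mathbb F^{m\times n}$, with $n\ge m$, have rows $\mathbf a_1,\dots,\mathbf a_m$. Fix $d\ge2$ and $\mu\in(0,1)$. Given polynomials $f_1,\dots,f_N$ in $n$ variables and of total degree at most $d$, the system must produce

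$$\mathbf y_l=\big(f_l(\mathbf a_1),\dots,f_l(\mathbf a_m)\big),\qquad l\in[N].\tag{2}$$

The matrix product of [1], [3] corresponds to allowing only linear forms $f_l$. We assume that $q$ divides $N$.

*Map phase:* Server $k$ stores a list $\mathcal C_k$ of at most $\mu m$ rows in $\mathbb F^n$. These may be arbitrary functions of $\mathbf A$, but they do not depend on the polynomials or on which servers straggle. The server computes the IVs $f_l(\mathbf c)$ for all $\mathbf c\in\mathcal C_k$ and $l\in[N]$. The phase ends when a set $\mathcal Q$ of $q$ servers has finished. As in [1], its average duration $D(q)$ is a given increasing function of $q$.

*Shuffling phase:* The set $[N]$ is partitioned into sets $\mathcal R_k$, $k\in\mathcal Q$, of size $N/q$. The servers in $\mathcal Q$ multicast a sequence of messages, each an arbitrary function of the sender's IVs and of the earlier messages. The partition, the order of the senders and the message lengths are determined by $\mathcal Q$.

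*Reduce phase:* Server $k\in\mathcal Q$ computes $\mathbf y_l$, $l\in\mathcal R_k$, from its IVs and the messages. The polynomials are *black boxes* in the sense that the encoders and decoders see them only through the IVs.

*Performance criteria:* A policy is *feasible* if it is correct for every $\mathbf A$, all polynomials and every set $\mathcal Q$ of size $q$. Its load $L$ is the largest number of bits sent for any $\mathcal Q$, divided by $mT$. Let $L^*(q)$ be the infimum of $L$ over all $m$, $n\ge m$, $T$ and feasible policies. The optimal trade-off is the curve $(D(q),L^*(q))$, which we describe through the optimal multicasting gain

$$g^*(q)=\frac{N(1-\mu)}{L^*(q)}.\tag{3}$$

### B. Background

The schemes in [1], [3] expand the $m$ rows into $r_1m$ MDS-coded rows and store each of these at $r_2$ servers, with $r_1r_2\le K\mu$. Reference [3] takes $r_1=K/q$. Reference [1] allows smaller values of $r_1$, and drops the outer code when $K-q<\lfloor K\mu\rfloor$. The resulting uncoded scheme applies to arbitrary maps. Yan, Wigger, Yang and Tang [4] proved that, with memory sharing, it is optimal among policies with uncoded storage.

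Lagrange coding [5] stores values of a vector polynomial $\mathbf u(z)$ of degree less than $\kappa$ that interpolates $\kappa$ rows. The polynomial $f_l(\mathbf u(z))$ is then determined by any $d(\kappa-1)+1$ of its values. Ha, Zhang, Simeone and Kang [6], working in a wireless setting, extended [1] to polynomials by using this as the outer code. This requires $r_1m\ge d(m-1)+1$. A stored row is then held, on average, by at most about $\mu q/d$ non-stragglers, and interpolation takes about $dm$ IVs for each output vector.

Caching with offline users is a related problem with no nonlinear map. There, coded placement can in some regimes remove the penalty for absent users entirely [7]. Under the conditions of (1), a penalty remains for polynomial maps.

## III. Asymptotically Optimal Coding Based on a Lagrange Backup

The proposed policy stores repeated uncoded rows alongside unrepeated Lagrange rows. We begin with an example, then state the results, and finally give the general scheme and the converse.

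### A. Illustrative Example

Let $K=20$, $q=10$, $d=2$ and $\mu=0.48$. Repetition alone is infeasible, since it needs $\mu\ge11/20$.

*Map phase:* Divide $\mathbf A$ into blocks of 65 rows, one block for each set of 7 servers. We call this set the *core* of the block. The core stores the whole block. Each of the other 13 servers stores 5 rows of the block, with no overlap among them, together with 8 new values of the block's interpolating polynomial $\mathbf u$. Every data row is thus held by 8 servers, and the storage is $(7\cdot65+13\cdot13)/(20\cdot65)=0.48$.

*Shuffling phase:* The IVs of all data rows held by at least one non-straggler are delivered by coded multicasting. By (7) below, this has a load of about $0.1765N$. A block is then complete unless its entire core straggles, which is the case for a fraction $\binom{10}7/\binom{20}7=1/646$ of the blocks.

For each such block, the non-stragglers also send the IVs of their 80 Lagrange rows. Together with the 50 available data rows, this gives 130 values of $f_l(\mathbf u(z))$, whose degree is at most 128. The added load is about $0.0019N$.

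The total load is below $0.179N$. For comparison, Lagrange coding with $\kappa=2$ and unicast delivery uses the larger storage $\mu=1/2$ and has load $N$.

### B. Main Results

We first identify the smallest possible latency.

**Proposition 1.** *A feasible policy exists only if*

$$q\ge1+(1-\mu)\min\{K,\ d/\mu\}.\tag{4}$$

*If $1/\mu$ is an integer, this condition is also sufficient.*

*Proof:* See Section III-D. ∎

**Remark 1.** The two terms in (4) are the recovery thresholds of repetition and of Lagrange coding. The converse in [5] assumes linear encoding and one evaluation per server, and it holds for each fixed multilinear map. Proposition 1 removes both assumptions in the black-box model.

The next two results bound the load for finite parameters.

**Proposition 2.** *Let $1\le r_0\le r_2\le K$ be integers. Set $\gamma=0$ if $r_2>K-q$, and otherwise set*

$$\gamma=d-1+\binom{K-q-r_0}{r_2-r_0}\Big/\binom{K-r_0}{r_2-r_0}.\tag{5}$$

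*There is a feasible policy with storage and load*

$$\mu_0=\frac{r_2}K+\Big(1-\frac{r_0}K\Big)\frac\gamma q,\tag{6}$$

$$L_0=N\sum_{s=1}^q\frac{\binom qs\binom{K-q}{r_2-s}}{\binom K{r_2}}\Big(\frac1s-\frac1q\Big)+N\gamma\,\frac{\binom{K-q}{r_0}}{\binom K{r_0}}.\tag{7}$$

*Moreover, $L^*(q)\le L'$ for every convex combination $(\mu',L')$ of such pairs with $\mu'\le\mu$.*

*Proof:* See Section III-C. ∎

**Proposition 3.** *If a feasible policy exists, then for every $b\in[q:K]$,*

$$g^*(q)\le\mu q-(d-1)\Big(\frac qb-\frac{\mu q}{b-q+1}\Big)^+.\tag{8}$$

*In particular, if also $q\le(1-\sqrt\mu)K$, then*

$$g^*(q)\le\mu q-(1-\sqrt\mu)^2(d-1).\tag{9}$$

*Proof:* See Section III-D. ∎

The main result determines the loss in multicasting gain.

**Proposition 4.** *Fix $\varepsilon>0$, and consider any sequence of parameters $(K,q,\mu,d)$ with $d\ge2$ and $\mu q\to\infty$.*

*(a) If $\mu+q/K\le1-\varepsilon$, $d\le(1-\varepsilon)\mu q$ and $d/q\to0$, then*

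$$g^*(q)=\mu q-(1+o(1))\Big(d-\frac qK\Big).\tag{10}$$

*(b) If $K-q<\lfloor K\mu\rfloor$ and $\mu\le1-\varepsilon$, then*

$$g^*(q)=\mu q-\Big(1-\frac qK\Big)+o(1).\tag{11}$$

*Proof:* See Section III-E. ∎

**Remark 2.** In case (a), if $d=o(\mu q)$, then $L^*(q)\sim N(1-\mu)/(\mu q)$. Stragglers then cost nothing to first order, and (10) gives the exact second-order term. If $d$ is proportional to $\mu q$, the loss is of first order and $L^*(q)\sim N/(\mu q-d)$. The optimal curve is then the straggler-free curve shifted by $d/\mu$ servers, which is asymptotically the Lagrange recovery threshold.

**Remark 3.** The loss in (10) is the sum of $d-1$, which pays for the coded rows, and $1-q/K$, which comes from fluctuations in the number of non-stragglers holding a row. Case (b) is the range in which [1] can drop the outer code. There, no encoding improves the gain of uncoded storage by more than $o(1)$. All the lower bounds on the load also hold for its average over $\mathcal Q$.

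### C. General Scheme and Proof of Proposition 2

Choose $m$ so that all counts below are integers, and choose $T$ so that $\mathbb F$ has enough distinct evaluation points.

*Map phase:* Divide the rows into $\binom K{r_0}$ blocks of equal size $\kappa$, one for each core $\mathcal K_0\subseteq[K]$ of size $r_0$. Divide each block evenly among the sets $\mathcal K\supseteq\mathcal K_0$ of size $r_2$, and store each part uncoded at the servers in $\mathcal K$. By symmetry, every set of $r_2$ servers is assigned the same number of rows.

For each block, let $\mathbf u(z)$ be the polynomial of degree less than $\kappa$ that interpolates its rows. Every server outside the core also stores $\gamma\kappa/q$ values of $\mathbf u$. All these evaluation points are distinct from each other and from the interpolation points. A server lies outside a fraction $1-r_0/K$ of the cores, which gives (6).

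*Shuffling phase:* The uncoded rows are handled as in [1]–[3]. Take $s\in[q-1]$ and a set $\mathcal S\subseteq\mathcal Q$ of size $s+1$. For each $k\in\mathcal S$, collect the IVs with $l\in\mathcal R_k$ of the rows with $\mathcal K\cap\mathcal Q=\mathcal S\setminus\{k\}$. Cut them into $s$ equal pieces, and assign one piece to each other member of $\mathcal S$. Each member multicasts the XOR of the $s$ pieces assigned to it. Each receiver knows all of these pieces except the one it needs.

A row held by $s\ge1$ non-stragglers has $N(q-s)/q$ IVs to be delivered, at a cost of $1/s$ each. This gives the first term of (7). In addition, for every block whose core is disjoint from $\mathcal Q$, the non-stragglers send all IVs of their Lagrange rows. This gives the second term.

*Reduce phase:* If $r_2>K-q$, every row is held by a non-straggler. The same is true of every row in a block whose core meets $\mathcal Q$. In any other block, the fraction of rows held by no non-straggler is $\gamma-(d-1)$, by (5). For $l\in\mathcal R_k$, server $k$ therefore knows $(d-\gamma)\kappa+\gamma\kappa=d\kappa$ values of $f_l(\mathbf u(z))$. The degree is at most $d(\kappa-1)$, so it can interpolate.

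Convex combinations with rational weights are obtained by dividing the rows among several such policies. Real weights are approximated by rational ones, rounding in favor of the policy with the least storage. ∎

### D. Proofs of Propositions 1 and 3

Fix a feasible policy and a matrix $\mathbf A$ with linearly independent rows. Let $\mathcal H$ be the space of homogeneous polynomials of degree $d$. A row $\mathbf c$ defines the linear functional $\hat{\mathbf c}:f\mapsto f(\mathbf c)$ on $\mathcal H$. The functionals $\hat{\mathbf a}_j$ are independent, as is seen by applying them to the $d$th powers of linear forms dual to the rows $\mathbf a_j$. Let $Y$ be their span.

Replace each stored nonzero multiple of a data row by that data row, and call such rows *uncoded*. All other stored rows are *coded*. At each server, discard rows until the functionals are independent, preserving their span and keeping one copy of each uncoded row. For polynomials in $\mathcal H$, these changes lose no information.

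Let $V_k$ be the span of the functionals at server $k$, and let $V'_k$ be the span of the coded ones. For $\mathcal B\subseteq[K]$, define

$$V_{\mathcal B}=\sum_{k\in\mathcal B}V_k,\qquad V'_{\mathcal B}=\sum_{k\in\mathcal B}V'_k,\qquad\phi(\mathcal B)=\dim(V_{\mathcal B}+Y)-m.$$

Let $J_j(\mathcal B)$ be the number of servers in $\mathcal B$ that store $\mathbf a_j$. Feasibility implies

$$Y\subseteq V_{\mathcal B}\quad\text{whenever }|\mathcal B|\ge q.\tag{12}$$

Otherwise, some $f\in\mathcal H$ with a nonzero output would give the servers in $\mathcal B$ the same IVs as the zero polynomial.

Both $\phi(\mathcal B)$ and $\dim V'_{\mathcal B}$ are submodular and vanish on the empty set. Hence the average $F(b)$ of either function, over the $b$-subsets of a fixed set, is concave in $b$. In particular,

$$F(b)/b\ \text{ is nonincreasing},\qquad F(b+1)-F(b)\le F(b)/b.\tag{13}$$

*The cost of coded rows.* Given $\mathcal B$, list the $m$ data rows together with all coded rows stored in $\mathcal B$, counted with multiplicity. Partition this list as finely as possible into *components* $\Gamma$ such that the spaces $E_\Gamma=\operatorname{span}\{\hat{\mathbf c}:\mathbf c\in\Gamma\}$ form a direct sum. Let $\Gamma$ contain $m_\Gamma$ data rows and $c_\Gamma$ coded rows. Let $h(\mathcal B)$ be the number of components with $m_\Gamma\ge1$.

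We use Kneser's theorem for codes, due to Mirandola and Zémor [8, Thm. 3.3]. For nonzero linear codes $S,S'$ of equal length, let $SS'$ be the span of the coordinatewise products, and let $\operatorname{St}(S)=\{x:xS\subseteq S\}$. Then

$$\dim SS'\ge\dim S+\dim S'-\dim\operatorname{St}(SS').$$

Moreover, a full-support code has a one-dimensional stabilizer unless it is a direct sum of nonzero codes with disjoint supports [8, Lemma 2.10].

Let $S$ consist of the evaluations of all linear forms on $\Gamma$. Its dimension is the rank $\operatorname{rk}\Gamma$ of the rows in $\Gamma$, and $\dim S^d=\dim E_\Gamma$. The code $S^d$ has full support, and it does not decompose because $\Gamma$ is a component. Since $\operatorname{St}(S^i)\subseteq\operatorname{St}(S^d)$ for $i\le d$, repeated use of Kneser's theorem gives

$$\dim E_\Gamma\ge d(\operatorname{rk}\Gamma-1)+1.\tag{14}$$

**Lemma 1.** *For every set $\mathcal B$ of $b$ servers:*

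*(i) $\phi(\mathcal B)\ge(d-1)(m-h(\mathcal B))$;*

*(ii) $\dim V'_{\mathcal B}\le3\phi(\mathcal B)$;*

*(iii) $c_\Gamma+J_j(\mathcal B)\ge b-q+1$ whenever $\mathbf a_j\in\Gamma$.*

*Proof:* We have $\phi(\mathcal B)=\sum_\Gamma(\dim E_\Gamma-m_\Gamma)$, with nonnegative terms, and $\operatorname{rk}\Gamma\ge m_\Gamma$. Thus (14) gives (i).

A component containing both a data row and a coded row has rank at least 2. For such a component, (14) gives $\dim E_\Gamma\ge2\operatorname{rk}\Gamma-1\ge\frac32m_\Gamma$. Hence $\dim E_\Gamma\le3(\dim E_\Gamma-m_\Gamma)$ for every component containing a coded row. Summing over these components gives (ii).

For (iii), consider the servers in $\mathcal B$ that store neither $\mathbf a_j$ nor a coded row of $\Gamma$. Their functionals do not span $\hat{\mathbf a}_j$, so by (12) there are at most $q-1$ of them. ∎

*Proof of Proposition 1:* Take $\mathcal B$ of size $b=\min\{K,q+d-1\}$. Let $\Gamma$ contain a data row $\mathbf a_j$. Let $t_\Gamma$ count the rows of $\Gamma$, coded or uncoded, stored in $\mathcal B$, with multiplicity. By (12), their functionals span $E_\Gamma$. We can therefore select $\dim E_\Gamma-1$ of them whose span misses $\hat{\mathbf a}_j$.

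The servers holding none of the other $t_\Gamma-\dim E_\Gamma+1$ rows do not span $\hat{\mathbf a}_j$, so there are at most $q-1$ of them. Using (14) and $b-q+1\le d$, we get

$$t_\Gamma\ge\dim E_\Gamma+b-q\ge d(m_\Gamma-1)+(b-q+1)\ge(b-q+1)m_\Gamma.$$

Summing over the components gives $\mu b\ge b-q+1$, which implies (4).

Conversely, if $q\ge1+(1-\mu)K$, every row can be stored at $K-q+1$ servers. If $q\ge1+d(1/\mu-1)$ and $1/\mu$ is an integer, use Lagrange blocks with $\kappa=1/\mu$ and one value of each block per server. ∎

*A load bound for arbitrary storage.* Fix $\mathcal Q$. Sums over $k$ now range over $\mathcal Q$. We construct a chain $0=U_0\subset U_1\subset\cdots$ ending at $V_{\mathcal Q}$, in the manner of a Harder–Narasimhan filtration [9]. Given $U_{i-1}\ne V_{\mathcal Q}$, choose $U_i$, with $U_{i-1}\subsetneq U_i\subseteq V_{\mathcal Q}$, to maximize

$$s_i=\frac{\sum_k\big[\dim(V_k\cap U_i)-\dim(V_k\cap U_{i-1})\big]}{\dim U_i-\dim U_{i-1}}.$$

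The number $s_i$ plays the role of a repetition factor for the layer $U_i/U_{i-1}$. The candidate $V_{\mathcal Q}$ shows that $s_i\ge1$, and the candidate $U_{i+1}$ shows that $s_{i+1}\le s_i$.

For a subspace $W\subseteq V_{\mathcal Q}$, let $W^{(i)}$ be the image of $W\cap U_i$ in $U_i/U_{i-1}$. Then $\dim((W+U_t)/U_t)=\sum_{i>t}\dim W^{(i)}$, and $(W+U_t)^{(i)}=W^{(i)}$ for $i>t$. By the maximality of $s_i$,

$$\sum_k\dim(V_k^{(i)}\cap Z)\le s_i\dim Z\quad\text{for all subspaces }Z\subseteq U_i/U_{i-1},\tag{15}$$

with equality for the whole layer. Since $(W\cap W')^{(i)}\subseteq W^{(i)}\cap W'^{(i)}$, summing (15) over the layers gives

$$\sum_k\dim\frac{(V_k+U_t)\cap(W+U_t)}{U_t}\le\sum_{i>t}s_i\dim W^{(i)}.\tag{16}$$

Put $\nu_i=\dim(U_i/U_{i-1})$ and $\delta_i=\dim Y^{(i)}$. Then $\sum_i\delta_i=m$ and $\sum_is_i\nu_i=\sum_k\dim V_k\le rm$.

**Lemma 2.** *The numbers $s_i$, each taken $\delta_i$ times, can be labeled $\sigma_1,\dots,\sigma_m$ so that $\sigma_j\ge J_j(\mathcal Q)$ for all $j$. The load for the set $\mathcal Q$ is at least*

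$$\frac Nm\sum_{j=1}^m\Big(\frac1{\sigma_j}-\frac1q\Big).\tag{17}$$

*Proof:* Apply (16) with $t=0$ to the line spanned by $\hat{\mathbf a}_j$. This gives $J_j(\mathcal Q)\le s_i$, where $i$ is the first index with $\hat{\mathbf a}_j\in U_i$. Since the $\hat{\mathbf a}_j$ are independent, for every $s$ at most $\sum_{i:s_i\ge s}\delta_i$ rows have $J_j(\mathcal Q)\ge s$. Matching the two lists in decreasing order proves the first claim.

For a space $W$ of functionals, let $W(\xi)$ denote the values of its members at $\xi$. We need the following finite-field form of the Brascamp–Lieb inequality (cf. [10]), whose proof is included in the Appendix. Let $E$ be the dual of a finite $\mathbb F$-vector space. Let subspaces $E_k\subseteq E$ satisfy $\sum_k\dim(E_k\cap Z)\le s\dim Z$ for every subspace $Z\subseteq E$, with equality for $Z=E$. Then every random vector $\xi$ in the original space satisfies

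$$\sum_kH(E_k(\xi))\ge sH(\xi).\tag{18}$$

Draw $f_1,\dots,f_N$ independently and uniformly from $\mathcal H$, and let $M$ be the sequence of all messages. Order the pairs $(i,l)$ lexicographically. Let $G_{i,l}$ collect the variables $U_{i'}(f_{l'})$ for all pairs preceding $(i,l)$, and let $G_t=(U_t(f_l))_{l\in[N]}$. Define

$$x_{i,l}=I(M;U_i(f_l)\mid G_{i,l}),\qquad x_i=\sum_lx_{i,l}.$$

The IVs in $\mathcal Q$ determine $M$, so $H(M\mid G_t)=\sum_{i>t}x_i$.

Given $G_{i,l}$, the variable $U_i(f_l)$ is uniform on a coset of the dual of $U_i/U_{i-1}$. By (15), we may apply (18) to its conditional law given $(M,G_{i,l})$. Without the conditioning on $M$, (18) holds with equality. Subtracting gives

$$\sum_kI\big(M;(V_k\cap U_i)(f_l)\mid G_{i,l}\big)\le s_ix_{i,l}.\tag{19}$$

Let $X_k=(V_k(f_l))_l$ represent the IVs of server $k$. Define also $X_k^+=(W_{k,l}(f_l))_l$, where $W_{k,l}=V_{\mathcal Q}$ for $l\in\mathcal R_k$ and $W_{k,l}=V_k$ otherwise. The chain rule gives

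$$H(X_k^+\mid M,G_t)\ge\sum_{i>t}\sum_lH\big((W_{k,l}\cap U_i)(f_l)\mid M,G_{i,l}\big).$$

Without $M$, both sides equal $\sum_{i>t}\sum_l\dim W_{k,l}^{(i)}$. Subtract, sum over $k$, and apply (19). Each $l$ belongs to exactly one set $\mathcal R_k$, and that server contributes $x_{i,l}$. Hence

$$\sum_kI(M;X_k^+\mid G_t)\le\sum_{i>t}(s_i+1)x_i.\tag{20}$$

We next bound the left side from below, using

$$I(M;X_k^+\mid G_t)=I(M;X_k\mid G_t)+I(M;X_k^+\mid X_k,G_t).$$

Each message is determined by the earlier messages and one variable $X_k$. The chain rule over the messages therefore gives $\sum_kI(M;X_k\mid G_t)\ge H(M\mid G_t)$. Since server $k$ decodes $Y(f_l)$ for $l\in\mathcal R_k$, we also have

$$I(M;X_k^+\mid X_k,G_t)\ge\frac Nq\Big[\sum_{i>t}\delta_i-\dim\frac{(V_k+U_t)\cap(Y+U_t)}{U_t}\Big].$$

Combining these bounds with (16) and (20) yields, for every $t\ge0$,

$$\sum_{i>t}s_ix_i\ge\frac Nq\sum_{i>t}(q-s_i)\delta_i.\tag{21}$$

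Multiply (21) by $1/s_{t+1}-1/s_t\ge0$, where $1/s_0=0$, and sum over $t$. The result is $H(M)\ge N\sum_i\delta_i(1/s_i-1/q)$, which proves (17). ∎

*Proof of Proposition 3:* From now on, $\mathcal Q$ and $j\in[m]$ are uniform and independent. Write $\sigma=\sigma_j$ and $J=J_j(\mathcal Q)$, and define

$$w=\frac1m\,\mathbb E\sum_is_i(\nu_i-\delta_i).$$

Then $1\le\mathbb E\sigma\le r-w$. Lemma 2 and Jensen's inequality give

$$\frac LN\ge\frac1{r-w}-\frac1q\ge\frac{1-\mu}{r-w}.$$

Since $s_i\ge1$, we have $mw\ge\mathbb E\phi(\mathcal Q)$. Let $\mathcal B$ be a uniform set of $b\ge q$ servers. By (13) and Lemma 1(i),

$$w\ge(d-1)\,\frac qb\Big(1-\frac{\mathbb Eh(\mathcal B)}m\Big).\tag{22}$$

By Lemma 1(iii), every component containing a data row accounts for at least $b-q+1$ stored rows. Thus $h(\mathcal B)\le\mu bm/(b-q+1)$. Together with $w\ge0$, this proves (8).

For (9), take $b=\lfloor q/(1-\sqrt\mu)\rfloor$. Then $q/b\ge1-\sqrt\mu$ and $b-q+1\ge q\sqrt\mu/(1-\sqrt\mu)$. ∎

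### E. Proof of Proposition 4

The number of members of a fixed set of servers that fall in a uniform $\mathcal Q$ is hypergeometric. If such a variable $J$ has mean $\rho>0$, then its variance and Chernoff bound [12, Thms. 2.1 and 2.10] are

$$\operatorname{Var}J=\rho\Big(1-\frac\rho q\Big)\frac{K-q}{K-1},\qquad\Pr\{|J-\rho|\ge x\}\le2e^{-x^2/(2\rho+x)}.\tag{23}$$

Both directions of the proof also use the identity

$$\frac1s=\frac1\rho+\frac{\rho-s}{\rho^2}+\frac{(s-\rho)^2}{\rho^2s}.\tag{24}$$

*Achievability.* In case (a), set

$$r_0=\Big\lfloor\frac{r-d-\sqrt r}p\Big\rfloor,\qquad\rho=r-\Big(1-\frac{r_0}K\Big)\big(d-1+e^{1-\sqrt r}\big).$$

In Proposition 2, mix the values $r_2=\lfloor\rho/p\rfloor$ and $r_2=\lceil\rho/p\rceil$ so that their mean is $\rho/p$. For large $r$, we have $\rho\ge r-d\ge\varepsilon r$, and both values satisfy $p(r_2-r_0)\ge\sqrt r-1$. The ratio in (5) is at most $e^{-p(r_2-r_0)}$, so the mixture has storage at most $\mu$. The second term of (7) is at most $Nde^{-pr_0}=o(N/r^2)$.

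In case (b), use the same mixture with $\rho=r$ and $r_0=1$. Here $\gamma=0$.

In both cases, the first term of (7) averages to $N\,\mathbb E[(1/J-1/q)\mathbf 1\{J\ge1\}]$, where $J$ has mean $\rho$ and is a mixture of two hypergeometric variables with means within 1 of $\rho$. By (23),

$$\mathbb E\Big[\frac{(J-\rho)^2}J\mathbf 1\{J\ge1\}\Big]\le\frac{\operatorname{Var}J}{\rho-\rho^{2/3}}+\rho^2\Pr\{J<\rho-\rho^{2/3}\}=\Big(1-\frac\rho q\Big)(1-p)+o(1).$$

Using (24) when $J\ge1$, and $0\le2/\rho-1/q$ when $J=0$, we obtain

$$\frac{L^*(q)}N\le\frac1\rho-\frac1q+\frac{(1-\rho/q)(1-p)+o(1)}{\rho^2}.\tag{25}$$

*Converse.* Return to an arbitrary feasible policy, with $\sigma$, $J$ and $w$ as in Section III-D. Put

$$\psi(s)=\frac{(s-r)^2}s,\qquad v=\mathbb E\psi(\sigma),\qquad\Pi=w+v.$$

Lemma 2 and (24) give

$$\frac LN\ge\frac{1-\mu}r+\frac\Pi{r^2}.\tag{26}$$

We first show that a policy with small $\Pi$ must be almost uncoded. We then use this fact to bound $v$ and $w$ separately.

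**Lemma 3.** *We have $\ \mathbb E(\sigma-J)\le\frac1m\mathbb E\sum_{k\in\mathcal Q}\dim V'_k\le37\,\Pi$.*

*Proof:* The first inequality follows from

$$\sum_j\sigma_j\le\sum_k\dim V_k=\sum_jJ_j(\mathcal Q)+\sum_k\dim V'_k.$$

For the second, fix $\mathcal Q$ and let $\Delta=\sum_i[s_i(\nu_i-\delta_i)+\psi(s_i)\delta_i]$, whose average over $\mathcal Q$ is $m\Pi$. Let $U$ be the largest $U_i$ with $s_i>r/2$, or $U=0$ if there is none. Since $\psi(s)\ge s$ for $s\le r/2$, we have

$$\dim(U+Y)-m=\sum_{i:s_i>r/2}(\nu_i-\delta_i)\le\frac{2\Delta}r,\qquad\sum_k\dim\frac{V_k+U}U=\sum_{i:s_i\le r/2}s_i\nu_i\le\Delta.$$

Let $\mathcal B$ be a uniform subset of $\mathcal Q$ of size $b=\lceil1/\mu\rceil$. Feasibility gives $r\ge1$, so $b\le q$. Also, $1/r\le b/q\le2/r$. The last display gives $\mathbb E_{\mathcal B}\phi(\mathcal B)\le2\Delta/r+(b/q)\Delta\le4\Delta/r$. By Lemma 1(ii), it follows that $\mathbb E_{\mathcal B}\dim V'_{\mathcal B}\le12\Delta/r$.

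Now write

$$\sum_k\dim V'_k=\sum_k\dim(V'_k\cap V'_{\mathcal B})+\sum_k\big[\dim V'_{\mathcal B\cup\{k\}}-\dim V'_{\mathcal B}\big].$$

Since $(s-2r)^+\le\min\{s,\psi(s)\}$, inequality (16) bounds the first sum on the right by

$$2r\dim V'_{\mathcal B}+\sum_i(s_i-2r)^+\nu_i\le2r\dim V'_{\mathcal B}+\Delta.$$

By (13), the second sum has expectation at most $(q/b)\,\mathbb E_{\mathcal B}\dim V'_{\mathcal B}$. Hence $\sum_k\dim V'_k\le\Delta+3r\cdot12\Delta/r=37\Delta$. Averaging over $\mathcal Q$ completes the proof. ∎

*Bound on $v$.* Put $\beta=r^{2/3}$. Let $\chi(x)=x^2$ for $|x|\le\beta$, and $\chi(x)=2\beta|x|-\beta^2$ otherwise. This function is convex and $2\beta$-Lipschitz. Moreover, $\psi(s)\ge\chi(s-r)/(r+2\beta)$ for all $s>0$. For $s\le r+2\beta$, this follows from $\chi(x)\le x^2$. For larger $s$, it follows from $\chi(x)\le2\beta|x|$ and $(s-r)/s\ge2\beta/(r+2\beta)$. Since $\sigma\ge J$, Lemma 3 gives

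$$v\ge\frac{\mathbb E\chi(J-r)-74\beta\,\Pi}{r+2\beta}.$$

Condition on $j$, so that $J$ is hypergeometric with some mean $\rho_j$. If $|\rho_j-r|>\beta/2$, Jensen's inequality gives $\mathbb E\chi(J-r)\ge\beta^2/4\ge r$ for large $r$. Otherwise, (23) gives

$$\mathbb E\chi(J-r)\ge\operatorname{Var}J-4\,\mathbb E\big[(J-\rho_j)^2\mathbf 1\{|J-\rho_j|>\beta/2\}\big]=r\big[(1-\mu)(1-p)+o(1)\big].$$

These estimates are uniform in $j$ and in the policy. Therefore

$$v\ge(1-\mu)(1-p)-o(1)\,(1+\Pi).\tag{27}$$

*Bound on $w$.* Let $\lambda=\mathbb E(r-J)^+$. Since $(r-s)^2\le r\psi(s)$ for $s\le r$, Lemma 3 gives $\lambda\le\sqrt{r\Pi}+37\Pi$.

Choose $b\in[q:K]$ with $\tau=(1-\mu)b-q+1>0$, and let $\mathcal B$ be a uniform set of $b$ servers. Apply Lemma 1(iii) to one data row in each component that has one. This gives

$$\tau h(\mathcal B)\le\sum_{k\in\mathcal B}\dim V'_k+\sum_j\big(J_j(\mathcal B)-\mu b\big)^+\le\sum_j\big(\mu b-J_j(\mathcal B)\big)^+.$$

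The second inequality uses the storage constraint $\sum_{k\in\mathcal B}\dim V'_k\le\sum_j(\mu b-J_j(\mathcal B))$.

We may draw $\mathcal Q$ uniformly inside $\mathcal B$, so that $\mathbb E[J_j(\mathcal Q)\mid\mathcal B]=(q/b)J_j(\mathcal B)$. By Jensen's inequality, the right side above has expectation at most $(b/q)m\lambda$. Substituting in (22) yields

$$w\ge(d-1)\Big(\frac qb-\frac{\sqrt{r\Pi}+37\Pi}\tau\Big).\tag{28}$$

*Conclusion in case (b).* Since $\Pi\ge v$, (27) gives $\Pi\ge(1-\mu)(1-p)-o(1)$. Thus (26) matches (25) with $\rho=r$, and

$$\frac{L^*(q)}N=\frac{1-\mu}r+\frac{(1-\mu)(1-p)+o(1)}{r^2}.$$

As $1-\mu\ge\varepsilon$, this proves (11).

*Conclusion in case (a).* Since $d-p\ge d/2$, it suffices to prove that $g^*(q)=r-(d-p)+o(d)$. By passing to subsequences, we may assume that $d/r$ converges.

*Case 1: the limit is positive.* Then $d\to\infty$, $r=O(d)$ and $\mu=(r/d)(d/q)\to0$. In (25), we have $\rho=r-d+o(d)$, so $g^*(q)\ge r-d-o(d)$. Inequality (9) applies eventually and gives the matching upper bound.

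*Case 2: $d/r\to0$.* Then $r_0/K=\mu+o(1)$ and $\rho=r-(1-\mu)(d-1)+o(d)$. Hence (25) becomes

$$\frac{L^*(q)}N\le\frac{1-\mu}r+\frac{(1-\mu)(d-p)+o(d)}{r^2}.\tag{29}$$

By (26), the reverse inequality follows if every sequence of feasible policies has $\Pi\ge(1-\mu)(d-p)-o(d)$. In proving this, we may assume that $\Pi\le d$.

Fix $\eta\in(0,\varepsilon)$ and take $b=\lceil q/(1-\mu-\eta)\rceil$. The condition $p\le1-\mu-\varepsilon$ ensures that $b\le K$. We have $\tau\ge\eta q$ and $\sqrt{r\Pi}+37\Pi=o(q)$. Thus (28) gives $w\ge(d-1)(1-\mu-\eta-o(1))$. Since $\eta$ is arbitrary, adding (27) yields

$$\Pi\ge(1-\mu)(d-1)+(1-\mu)(1-p)-o(d)=(1-\mu)(d-p)-o(d).$$

Therefore (29) holds with equality, and

$$g^*(q)=\frac r{1+(d-p+o(d))/r}=r-(d-p)+o(d).$$

This proves (10). ∎

## IV. Concluding Remarks

For black-box polynomial maps with equally shared outputs, and in the ranges of Proposition 4, we have determined how much multicasting gain is lost to stragglers. The loss is asymptotically $d-q/K$ when coding is needed, and $1-q/K$ when repetition suffices. Both values are attained by repeating the data uncoded and adding a Lagrange backup where necessary.

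The bounds do not determine the exact load when $\mu q$ is bounded, when $d$ is proportional to $q$, or in the transition ranges where $d/(\mu q)$ or $\mu+q/K$ tends to one from below. Like the schemes in [1], [3], the construction needs a number of rows that can be exponential in $K$. Policies that use the coefficients of the polynomials, or that may fail for some sets of stragglers, are outside the model.

## Appendix

We prove (18) by a doubling argument of the kind used in [11]. The function $\Phi(\xi)=\sum_kH(E_k(\xi))-sH(\xi)$ is continuous in the law of $\xi$, so it attains a minimum $\Phi_0$. Let $\xi,\xi'$ be independent minimizers, and put $\zeta=\xi+\xi'$. Then

$$H(E_k(\xi))+H(E_k(\xi'))\ge H(E_k(\zeta))+H(E_k(\xi)\mid\zeta),$$

while $H(\xi)+H(\xi')=H(\zeta)+H(\xi\mid\zeta)$. Every conditional law of $\xi$ given $\zeta$ has $\Phi\ge\Phi_0$. Hence $2\Phi_0\ge\Phi(\zeta)+\Phi_0$, and $\zeta$ is also a minimizer.

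Translations and nonzero scalings preserve $\Phi$. Take a minimizer whose support contains 0, and let $W$ be the span of its support. Add independent copies of it, one scaled by each nonzero element of $\mathbb F$. The result is a minimizer whose support contains 0 and generates $W$ as an additive group. Sums of independent copies of this variable converge in law to the uniform distribution on $W$, which is therefore a minimizer too.

Writing $W^\perp\subseteq E$ for the annihilator of $W$, we conclude that

$$\Phi_0=\sum_k\big[\dim E_k-\dim(E_k\cap W^\perp)\big]-s\dim W\ge s\big(\dim E-\dim W^\perp-\dim W\big)=0.\qquad∎$$
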